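\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{myassum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Linear-Exponential-Quadratic Control of Multidimensional Forward-Backward Stochastic Systems Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We prove computational lower bounds for risk-averse linear-exponential-quadratic control of forward-backward stochastic systems, when the dimension of the forward state is part of the input. The coefficients are constant and the cost is convex. The Brownian motion, the control and the backward state are scalar, and the controller is unconstrained and fully informed. Deciding whether some control has finite cost is PSPACE-hard. So is computing the certainty equivalent of the optimal cost to inverse-polynomial relative accuracy, even for a fixed small risk-sensitive parameter at which the zero control has finite cost. The parameter at which the optimal cost becomes infinite is NP-hard to approximate within some fixed positive power of the input size. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, the Riccati solutions of the forward problem and of the risk-neutral problem have no common extension that can be evaluated in polynomial time. A scalar example shows that the Riccati feedback proposed by Lin and Shi need not be optimal.

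\vspace{2mm}

\noindent{\bf Keywords:}\quad forward-backward stochastic differential equation, risk-sensitive control, linear-exponential-quadratic control, breakdown value, computational complexity.

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 93E20,\quad 60H10,\quad 68Q17

\section{Introduction}

The Riccati solution of the linear-quadratic (LQ, for short) problem survives two important changes of the model. The first is to put the quadratic cost inside an exponential. This gives the linear-exponential-quadratic (LEQ, for short) problem of Jacobson \cite{Jacobson73}; see also Whittle \cite{Whittle81} and Duncan \cite{Duncan13}. Its Riccati equation yields the optimal cost, and also the breakdown value of the risk-sensitive parameter, beyond which every control has infinite cost. The latter links the problem to $H_\infty$ control (Glover and Doyle \cite{GD88}).

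The second change is to let the state depend on conditional expectations of its future. The state equation is then a backward or a forward-backward stochastic differential equation (FBSDE, for short). The risk-neutral LQ problems for these systems were reduced to matrix differential equations by Lim and Zhou \cite{LZ01} and by Hu et al. \cite{HJX19}, respectively.

Lin and Shi \cite{LS23} made both changes at once. As an application of their study of the risk-sensitive maximum principle, they considered the FBSDE
\begin{equation}\label{LSstate}
\left\{
\begin{aligned}
dX&=[A_1X+B_1Y+C_1Z+D_1u+b]\,dt+\sigma\,dW,\\
-dY&=[A_2X+B_2Y+C_2Z+D_2u+g]\,dt-Z\,dW,\\
X(0)&=x_0,\quad Y(T)=GX(T),
\end{aligned}
\right.
\end{equation}
with the cost functional
\begin{equation}\label{LScost}
J(u(\cdot))=\E\exp\bigg\{\frac\theta2\bigg(S_1X^2(T)+S_2Y^2(0)+\int_0^T(X,Y,Z,u)\,(R_{ij})\,(X,Y,Z,u)^\top dt\bigg)\bigg\}.
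\end{equation}
They took the state to be scalar for convenience. Their Theorem 5.1 expresses the optimal feedback and the optimal cost through two coupled Riccati equations, which they showed to be locally solvable.

It is natural to ask for such a solution in every dimension. One first finds that the feedback of \cite{LS23} need not be optimal (see Section 5). This leaves open whether a different or larger system of Riccati equations would work, as it does in the risk-neutral case \cite{HJX19}. We show that no method running in polynomial time can work, unless $\mathrm P=\mathrm{PSPACE}$.

Related models occur in macroeconomics. There a planner distrusts the law of the noise, while private agents use that law to form expectations; see Hansen and Sargent \cite{HS12} and Kwon and Miao \cite{KM17}. We know of no complexity lower bound for those models or for (\ref{LSstate})--(\ref{LScost}).

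Familiar lower bounds in control rest on features which are absent here. These include decentralized information (Papadimitriou and Tsitsiklis \cite{PT86}), structured uncertainty or restricted controllers (see Blondel and Tsitsiklis \cite{BT00}), and probabilities that depend on the decisions (Dyer and Stougie \cite{DS06}). The recent BQP-hardness results for LQ problems by Serry and Liu \cite{SL26} and Wang et al. \cite{WWLLJ26} concern exponentially large matrices with succinct descriptions. Our matrices are written out in full.

The contributions of this paper are the following. The first three hold for constant coefficients written in unary, a convex cost and scalar $Y$, $u$, $W$, with the dimension of $X$ as part of the input.
\begin{itemize}
\item It is PSPACE-hard to decide whether the optimal cost is finite, even if $\theta$ is at an inverse-polynomial distance from the breakdown value.
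\item It is PSPACE-hard to compute the certainty equivalent of the optimal cost to inverse-polynomial relative accuracy. This remains so when $\theta$ is at most an arbitrarily small fixed fraction of the breakdown value. At $\theta=\frac12$, a small constant relative accuracy is already NP-hard.
\item It is NP-hard to approximate the breakdown value within some fixed positive power of the input size.
\item A scalar example with piecewise constant coefficients satisfies the hypotheses of \cite[Theorem 5.1]{LS23} but not its conclusion.
\end{itemize}

Let us indicate how discrete choices arise in an unconstrained convex problem. The exponential cost is governed by large shifts of the noise. Such shifts are rare, so the controller can respond to them by moving the martingale $Y$ almost at will. But the mean of $Y$ cannot move while the noise is not shifted. At each time the worst-case noise therefore has two options: act and concede a move to the controller, or stay idle. We use this alternative to test whether a dual martingale satisfies a given linear equation.

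Section 2 formulates the problem. The lower bounds are stated in Section 3 and proved in Section 4. Section 5 contains the scalar example, and Section 6 discusses the scope of the results.

{\bf Notations.} We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|$ for the norm of $L^2(0,1)$, $x^+=\max\{x,0\}$ and $\E[\xi;E]=\E[\xi\mathbf 1_E]$. A vector of $\R^{1+p}$ is written $x=(x^0,x')=(x^0,x^1,\dots,x^p)$, and $e_0=(1,0,\dots,0)$. We put $1/0=\infty$ and $1/\infty=0$. A \emph{finite martingale} is a martingale on a finite filtered probability space; its first value may be random.

\section{Problem formulation}

Let $W(\cdot)$ be a one-dimensional standard Brownian motion on $[0,1]$, with augmented natural filtration $\{\mathcal F_t\}$. As in \cite{LS23}, the set $\mathcal U$ of admissible controls consists of the real progressively measurable processes with $\sup_t\E|u(t)|^8<\infty$. All proofs apply unchanged if one only requires $\E\|u\|^2<\infty$.

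We consider the following special case of (\ref{LSstate})--(\ref{LScost}), now with $X(t)\in\R^n$:
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)&=[AX(t)+BY(t)+Du(t)]\,dt+\sigma\,dW(t),\\
dY(t)&=Z(t)\,dW(t),\quad t\in[0,1],\\
X(0)&=x_0,\quad Y(1)=\langle G,X(1)\rangle,
\end{aligned}
\right.
\end{equation}
\begin{equation}\label{cost}
J^\theta(u(\cdot))=\E\exp\bigg\{\frac\theta2\bigg(|CX(1)|^2+\int_0^1u^2(t)\,dt\bigg)\bigg\},\qquad\theta>0.
\end{equation}
Here $A$ and $C$ are constant matrices, and $B,D,\sigma,G,x_0\in\R^n$. Thus (\ref{state}) is a time-invariant linear system which reacts to one scalar forecast $Y(t)=\E[\langle G,X(1)\rangle\,|\,\mathcal F_t]$.

\begin{myassum}\label{A1}
The data $\I=(A,B,C,D,\sigma,G,x_0)$ are rational, $A^\top=-A$, and $\langle G,e^{tA}B\rangle=0$ for all $t$.
\end{myassum}

We call such an $\I$ an \emph{instance}. Its size $|\I|$ is its length when all numerators and denominators are written in unary. The lower bounds are therefore not caused by large numbers or by exponential growth of $e^{tA}$.

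By Assumption \ref{A1} and variation of constants, $\langle G,X(1)\rangle$ is determined by $u(\cdot)$ and $W(\cdot)$ alone. Hence (\ref{state}) has a unique square-integrable solution for each $u(\cdot)\in\mathcal U$. The solution is affine in $u(\cdot)$, so $J^\theta$ is convex.

The \emph{value} (twice the certainty equivalent of the optimal cost) and the \emph{breakdown value} are
\begin{equation*}
V(\theta):=\frac2\theta\ln\inf_{u(\cdot)\in\,\mathcal U}J^\theta(u(\cdot))\in[0,\infty],\qquad\theta^*:=\sup\{\theta>0:V(\theta)<\infty\}.
\end{equation*}
Since $J^\theta$ is nondecreasing in $\theta$, the value is finite for $\theta<\theta^*$ and infinite for $\theta>\theta^*$. To approximate a positive number $v$ \emph{within a factor} $F$ means to find $\hat v$ with $v/F\le\hat v\le Fv$.

\section{Main results}

\subsection{Three known results}

A \emph{stochastic formula} (Papadimitriou \cite{Papadimitriou85}) is a conjunction of clauses in variables $y^1,\dots,y^p\in\{\pm1\}$, where $+1$ means true. Each clause is a disjunction of three literals, and each variable is marked as existential or random. Let $\val_p(y)$ be $1$ if $y$ satisfies all clauses, and $0$ otherwise. Define $\val_{v-1}(y^1,\dots,y^{v-1})$ as the maximum of $\val_v$ over $y^v$ if $y^v$ is existential, and as the average if it is random. Put $\val:=\val_0$.

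\begin{mylem}\label{known}
\begin{itemize}
\item[(i)] It is PSPACE-hard to distinguish stochastic formulas with $\val=1$ from those with $\val\le\frac12$.
\item[(ii)] Given a graph and a number $\kappa$, it is NP-hard to distinguish whether its maximum cut is at least $\kappa$ or at most $\kappa/1.05$.
\item[(iii)] Given integers $M,K\ge2$, one can construct in time polynomial in $M$ and $K$ a regular multigraph on $M$ vertices, of degree $K^{O(1)}$, with the following property. For each vertex set of density $\alpha$, the fraction of directed edges with both ends in the set differs from $\alpha^2$ by at most $1/K$.
\end{itemize}
\end{mylem}

Part (i) is Shamir's theorem \cite{Shamir92}, whose protocol has public coins and perfect completeness, combined with the Cook--Levin encoding of the verifier; see Condon et al. \cite{CFLS97}. Part (ii) is due to H{\aa}stad \cite{Hastad01}. Part (iii) is the mixing lemma applied to a power of an explicit constant-degree expander; see \cite[Chapters 21--22]{AB09}.

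\subsection{Lower bounds for the LEQ problem}

\begin{mythm}\label{thmPSPACE}
Consider the problem (\ref{state})--(\ref{cost}) under Assumption \ref{A1}, with $n$ as part of the input.
\begin{itemize}
\item[(i)] Given $\I$ and a rational $\theta>0$, it is PSPACE-hard to decide whether some admissible control has $J^\theta(u(\cdot))<\infty$. This holds even under the promise $|\theta-\theta^*|\ge1/|\I|$.
\item[(ii)] Fix any rational $\theta\in(0,\frac12]$. It is PSPACE-hard to approximate $V(\theta)$ within a factor $1+1/|\I|$. This holds even for instances with $\theta^*\ge2$ and $J^\theta(0)<\infty$.
\end{itemize}
\end{mythm}

\begin{mythm}\label{thmNP}
In the same setting, there is an absolute constant $c>0$ such that both of the following tasks are NP-hard:
\begin{itemize}
\item[(i)] approximating $\theta^*$ within a factor $|\I|^c$, for instances with $\theta^*<\infty$;
\item[(ii)] approximating $V(\frac12)$ within a factor $1+c$, for instances with $J^{1/2}(0)<\infty$.
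\end{itemize}
\end{mythm}

\begin{Remark}
Both the forecast and the exponential are needed. If $B=0$, then (\ref{state})--(\ref{cost}) is Jacobson's problem. The risk-neutral value of every instance constructed below is an explicit one-dimensional integral (Remark \ref{neutral}).
\end{Remark}

\section{Proof of the main results}

We first rewrite the problem in terms of integral kernels and estimate its value for step kernels. We then deduce that $V(\theta)$ measures how many equations of a prescribed list a martingale can satisfy (Proposition \ref{sim}). The two theorems follow from two choices of the list.

For a random variable $L\ge0$, put $\Phi_\theta(L):=\frac2\theta\ln\E e^{\theta L/2}$. This functional is monotone and convex. We use the Gibbs inequality: for $\Qb\ll\Pb$ with finite relative entropy,
\begin{equation}\label{Gibbs}
\Phi_\theta(L)\ge\E^{\Qb}L-\frac2\theta\,\E^{\Qb}\ln\frac{d\Qb}{d\Pb}.
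\end{equation}
For bounded $L$, equality holds when $d\Qb/d\Pb$ is proportional to $e^{\theta L/2}$.

\subsection{An integral form of the problem}

Let $r>0$, and let $b,s:[0,1]\to\R^{1+p}$ and $g:[0,1]\to\R$ be bounded and measurable. For $u(\cdot)\in\mathcal U$, set
\begin{equation}\label{kernel}
Y(t)=\E\bigg[\int_0^1g(t')u(t')\,dt'\,\bigg|\,\mathcal F_t\bigg],\quad\Xi=re_0+\int_0^1bY\,dt+\int_0^1s\,dW,\quad L=|\Xi|^2+\|u\|^2.
\end{equation}
The \emph{value of the kernels} $(b,s,g)$ is $\inf_{u}\Phi_\theta(L)$. The next lemma lets us replace step kernels by those of a time-invariant system.

\begin{mylem}\label{stable}
Let $0<\delta\le1\le\Theta$ and $q=(1+\delta)^2$. Let $(b,s,g)$ and $(\tilde b,\tilde s,\tilde g)$ have values $V$ and $\tilde V$, for the same $r$. Suppose that
$$
\|b\|,\|g\|,\|\tilde b\|,\|\tilde g\|\le\Theta,\qquad\|b-\tilde b\|,\|s-\tilde s\|,\|g-\tilde g\|\le\frac{\delta}{4\Theta}.
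$$
Then $\tilde V(\theta/q)\le q\,(V(\theta)+1)$ for $0<\theta\le\Theta$.
\end{mylem}

\begin{proof}
Use the same control in both problems. Put $U(t)=\E[\,\|u\|\,|\,\mathcal F_t]$ and $\Gamma=\frac2\delta\int_0^1(\tilde s-s)\,dW$. Since $|\tilde Y|\le\Theta U$ and $|\tilde Y-Y|\le\frac\delta{4\Theta}U$, we have $|\tilde\Xi-\Xi|\le\frac\delta2(\|U\|+|\Gamma|)$. Combining this with $\tilde L\le(1+\delta)L+(1+\delta^{-1})|\tilde\Xi-\Xi|^2$ gives
\begin{equation}\label{convexcomb}
\frac{\tilde L}q\le\frac1{1+\delta}L+\frac\delta{1+\delta}\cdot\frac{\|U\|^2+|\Gamma|^2}2.
\end{equation}
Jensen's inequality, applied in $t$ and then to the conditional expectation, yields
$$
\E e^{\theta\|U\|^2/2}\le\int_0^1\E e^{\theta U^2(t)/2}\,dt\le\E e^{\theta\|u\|^2/2}\le\E e^{\theta L/2}.
$$
The vector $\Gamma$ is centered Gaussian, and the eigenvalues $\lambda_i$ of its covariance have sum at most $1/(4\Theta^2)$. Hence $\Phi_\theta(|\Gamma|^2)=-\theta^{-1}\sum_i\ln(1-\theta\lambda_i)\le2\sum_i\lambda_i\le1$. By (\ref{convexcomb}) and convexity,
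$$
q^{-1}\Phi_{\theta/q}(\tilde L)=\Phi_\theta(\tilde L/q)\le\Phi_\theta(L)+1.
$$
Taking the infimum over $u(\cdot)$ proves the lemma.
\end{proof}

\begin{Remark}\label{neutral}
Put $\bar b(t)=\int_t^1b$ and $\bar g(t)=\int_t^1g^2$. Then $\Xi=re_0+\bar b(0)Y(0)+\int_0^1(s+\bar bZ)\,dW$. Martingale representation of $u(t)$ and the Cauchy--Schwarz inequality give $\E\|u\|^2\ge Y^2(0)/\bar g(0)+\E\int_0^1Z^2/\bar g\,dt$, where $0/0:=0$. Minimizing pointwise in $Y(0)$ and $Z(t)$, we obtain
$$
\inf_u\E L=\chi(0,re_0)+\int_0^1\chi(t,s(t))\,dt,\qquad\chi(t,x):=|x|^2-\frac{\bar g(t)\langle\bar b(t),x\rangle^2}{1+\bar g(t)|\bar b(t)|^2}.
$$
The infimum is attained by $u(t)=g(t)\big(Y(0)/\bar g(0)+\int_0^tZ/\bar g\,dW\big)$, with the minimizing $Y(0)$ and $Z$.
\end{Remark}

\subsection{Two estimates for step kernels}

Let $c_1,\dots,c_N\in\R^{1+p}$ and $c_0=c_{N+1}=0$. Divide $[0,1]$ into consecutive intervals $I_0,\dots,I_{2N+1}$ of length $\tau=1/(2N+2)$, and define
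\begin{equation}\label{step}
b=\sum_{i=0}^N\frac{c_i-c_{i+1}}\tau\mathbf 1_{I_{2i}},\qquad s=\frac{e_0}{\sqrt{N\tau}}\sum_{i=1}^N\mathbf 1_{I_{2i-1}},\qquad g=\frac1{\sqrt\tau}\mathbf 1_{I_{2N+1}}.
\end{equation}
Let $V_0(\theta)$ be the value of these kernels. Let $w_i$ be the increment of $W$ over $I_{2i-1}$ divided by $\sqrt\tau$. Then $\|s\|=\|g\|=1$ and $\int_0^1s\,dW=N^{-1/2}e_0\sum_iw_i$. If a function $y$ equals $y_i$ on $I_{2i}$ for each $i$, summation by parts gives
\begin{equation}\label{parts}
\int_0^1by\,dt=\sum_{i=1}^Nc_i(y_i-y_{i-1}).
\end{equation}

\begin{mylem}\label{lower}
Let $\xi_1,\dots,\xi_N$ be a finite martingale in $\R^{1+p}$ with $\xi_i^0\equiv1$, and let $\omega=\frac1N\sum_i\Pb(\langle c_i,\xi_i\rangle=0)$. Then
$$
V_0(\theta)\ge\frac{r^2}{(\E|\xi_N|^2-\theta\omega)^+}.
$$
\end{mylem}

\begin{proof}
Fix $u(\cdot)\in\mathcal U$. For $h\in\R^N$, put $\zeta_i(h)=\exp\sum_{j\le i}(h_jw_j-h_j^2/2)$, and let $\E_h$ be the expectation under the density $\zeta_N(h)$. As $Y$ is a square-integrable martingale,
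$$
\E_hY(t)=\E[Y(1)\zeta_i(h)],\qquad t\in I_{2i}.
$$
The number $\mu_i(h):=\E[Y(1)(\zeta_i(h)-\zeta_{i-1}(h))]$ depends only on $h_1,\dots,h_i$, and it vanishes if $h_i=0$. By (\ref{parts}),
$$
\E_h\Xi=\Big(r+N^{-1/2}\sum_ih_i\Big)e_0+\sum_ic_i\mu_i(h).
$$
By (\ref{Gibbs}) and Jensen's inequality, for all $h\in\R^N$ and $x\in\R^{1+p}$,
\begin{equation}\label{shift}
\Phi_\theta(L)\ge|\E_h\Xi|^2-|h|^2/\theta\ge2\langle x,\E_h\Xi\rangle-|x|^2-|h|^2/\theta.
\end{equation}
Fix $\lambda>0$. At each point of the finite space carrying $(\xi_i)$, apply (\ref{shift}) with
$$
x=\lambda\xi_N,\qquad h_i=\theta\lambda N^{-1/2}\mathbf 1_{\{\langle c_i,\xi_i\rangle=0\}},
$$
and average over that space. The variable $\mu_i(h)$ is a function of $\xi_1,\dots,\xi_i$. Hence $\mu_i(h)\langle c_i,\xi_N\rangle$ has the same mean as $\mu_i(h)\langle c_i,\xi_i\rangle$, which is identically zero. We obtain
$$
\Phi_\theta(L)\ge2\lambda r+2\theta\lambda^2\omega-\lambda^2\E|\xi_N|^2-\theta\lambda^2\omega.
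$$
The supremum over $\lambda$ is the stated bound.
\end{proof}

For the opposite estimate we add a last coordinate, which accounts for the cost of the control. Put $\hat c_i=(c_i,1)\in\R^{2+p}$. For a finite martingale $\xi_0,\dots,\xi_N$ in $\R^{2+p}$, define the events
$$
E_i:=\big\{|\langle\hat c_i,\xi_i\rangle|\le|\langle\hat c_i,\xi_i-\xi_{i-1}\rangle|\big\}.
$$

\begin{mylem}\label{upper}
Suppose that every finite martingale $\xi_0,\dots,\xi_N$ in $\R^{2+p}$ satisfies
\begin{equation}\label{hyp}
\frac1N\sum_{i=1}^N\E\big[(\xi_i^0)^2;E_i\big]\le\omega\,\E|\xi_N|^2.
\end{equation}
If $\delta>0$ and $\theta(\omega+\delta)<1$, then
\begin{equation}\label{upperbound}
V_0(\theta)\le\frac{r^2}{1-\theta(\omega+\delta)}+\frac{3N}{\theta\delta}.
\end{equation}
\end{mylem}

\begin{proof}
{\it Step 1: a finite problem.} Partition $\R$ into finitely many nondegenerate intervals. Let $\bar w_i$ be the conditional expectation of $w_i$ given the interval containing it, and let $\mathcal G_i$ be generated by $\bar w_1,\dots,\bar w_i$. Minimize $\Phi_\theta(|\xi|^2)$ over all
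\begin{equation}\label{xi}
\xi=\Big(r+N^{-1/2}\sum_i\bar w_i\Big)e_0+\sum_i\hat c_im_i,
\end{equation}
where $m_i$ is $\mathcal G_i$-measurable and $\E[m_i|\mathcal G_{i-1}]=0$. The functional is smooth and coercive on this finite-dimensional affine space, so a minimizer $\xi$ exists. Define
$$
\zeta=\frac{d\Qb}{d\Pb}=\frac{e^{\theta|\xi|^2/2}}{\E e^{\theta|\xi|^2/2}},\qquad\zeta_i=\E[\zeta|\mathcal G_i],\qquad\varrho_i=\frac{\zeta_i}{\zeta_{i-1}},\qquad\xi_i=\E^{\Qb}[\xi|\mathcal G_i].
$$

The first-order condition says that $\E[\zeta\langle\hat c_i,\xi\rangle m]=0$ for every $\mathcal G_i$-measurable $m$ with $\E[m|\mathcal G_{i-1}]=0$. Taking $m=m_i$ and using (\ref{xi}), we get
\begin{equation}\label{energy}
\E^{\Qb}|\xi|^2=\E^{\Qb}\Big[r\xi^0+N^{-1/2}\sum_i\bar w_i\xi_i^0\Big].
\end{equation}
The same condition shows that $\E[\zeta\langle\hat c_i,\xi\rangle|\mathcal G_i]$ is $\mathcal G_{i-1}$-measurable. This means $\zeta_i\langle\hat c_i,\xi_i\rangle=\zeta_{i-1}\langle\hat c_i,\xi_{i-1}\rangle$, or $\langle\hat c_i,\xi_{i-1}-\xi_i\rangle=(\varrho_i-1)\langle\hat c_i,\xi_i\rangle$. Consequently
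\begin{equation}\label{active}
\{\varrho_i\ge2\}\subset E_i.
\end{equation}
On the complementary event the noise is small, since by independence
\begin{equation}\label{idle}
\E^{\Qb}[\bar w_i^2;\varrho_i<2]\le2\,\E[\zeta_{i-1}\bar w_i^2]\le2.
\end{equation}

{\it Step 2: a bound for its minimum.} Jensen's inequality gives $\E\exp\{\bar w_i^2/(2+2\delta)\}\le(1+\delta^{-1})^{1/2}$. Thus (\ref{Gibbs}) implies
$$
2\,\E^{\Qb}\ln\zeta\ge\frac1{1+\delta}\sum_i\E^{\Qb}\bar w_i^2-\frac N\delta.
$$
We also have $\Phi_\theta(|\xi|^2)=\E^{\Qb}|\xi|^2-\frac2\theta\E^{\Qb}\ln\zeta$. Together with (\ref{energy}), this yields
$$
\Phi_\theta(|\xi|^2)\le\E^{\Qb}\bigg[2r\xi^0-|\xi|^2+\sum_i\bigg(\frac{2\bar w_i\xi_i^0}{\sqrt N}-\frac{\bar w_i^2}{\theta(1+\delta)}\bigg)\bigg]+\frac N{\theta\delta}.
$$
On $\{\varrho_i\ge2\}$, bound the $i$th summand by $\theta(1+\delta)(\xi_i^0)^2/N$. On $\{\varrho_i<2\}$, bound it by $\theta\delta(\xi_i^0)^2/N+\bar w_i^2/(\theta\delta)$. Now use (\ref{active}), (\ref{idle}), and (\ref{hyp}) for the $\Qb$-martingale $(\xi_i)$. The result is
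$$
\Phi_\theta(|\xi|^2)\le\E^{\Qb}\big[2r\xi^0-(1-\theta\omega-\theta\delta)|\xi|^2\big]+\frac{3N}{\theta\delta},
$$
which is at most the right side of (\ref{upperbound}).

{\it Step 3: an admissible control.} Refine the partition so that $\bar w_i\to w_i$ in $L^2$. The last coordinate of $\xi$ is $\sum_im_i$, so $\sum_i\E m_i^2\le\E|\xi|^2\le\Phi_\theta(|\xi|^2)$ stays bounded. Along a subsequence, each $m_i$ converges weakly in $L^2$. By independence, each $m_i$ is a function of $w_1,\dots,w_i$ with zero conditional mean given $w_1,\dots,w_{i-1}$. These properties pass to the limits, which we again call $m_i$.

Let $\xi$ now be given by (\ref{xi}) with these limits and with $w_i$ in place of $\bar w_i$. The map $\xi\mapsto\E e^{\theta|\xi|^2/2}$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. It is therefore weakly lower semicontinuous, and the bound of Step 2 holds for this $\xi$.

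Set $u(t)=g(t)\sum_im_i$. This process is adapted because $g$ is supported on the last interval. It is admissible because $\E e^{\theta|\xi|^2/2}<\infty$. It gives $\|u\|^2=(\sum_im_i)^2$, and $Y=\sum_{j\le i}m_j$ on $I_{2i}$. By (\ref{parts}), its cost is $L=|\xi|^2$, which proves (\ref{upperbound}).
\end{proof}

\subsection{Encoding linear equations with constant coefficients}

A \emph{test system} is an array of vectors $a_{jl}\in\mathbb Z^{1+p}$, with $1\le j\le S$ and $1\le l\le M$. We call $j$ the \emph{stage}, and let $H$ be an integer bound for all $|a_{jl}|$. For $\varepsilon>0$, define
\begin{align*}
\underline\omega&:=\sup\bigg\{\frac1{SM}\sum_{j,l}\Pb\big(\langle a_{jl},\xi_j\rangle=0\big):\ \xi_j^0\equiv1,\ \E|\xi_S|^2\le1+\varepsilon\bigg\},\\
\overline\omega&:=\sup\bigg\{\frac1{SM}\sum_{j,l}\E\big[(\xi_j^0)^2;\,|\langle a_{jl},\xi_j\rangle|\le|\xi_j^0|\big]:\ \E|\xi_S|^2=1\bigg\}.
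\end{align*}
The suprema run over finite martingales $\xi_1,\dots,\xi_S$ in $\R^{1+p}$, and both lie in $[0,1]$. The first counts equations that hold exactly, and the second counts equations that hold approximately.

\begin{myprop}\label{sim}
Let a test system and an integer $1/\varepsilon\ge2$ be given. In time polynomial in $p,S,M,H$ and $1/\varepsilon$, one can construct an instance $\I$ satisfying Assumption \ref{A1}, and an integer $r$ with $1/\varepsilon\le r\le|\I|$, such that $J^{1/2}(0)<\infty$ and
\begin{equation}\label{sandwich}
(1-\theta\overline\omega-\varepsilon)^+\le\frac{r^2}{V(\theta)}\le(1-\theta\underline\omega+2\varepsilon)^+,\qquad\varepsilon\le\theta\le1/\varepsilon.
\end{equation}
\end{myprop}

\begin{proof}
Put
$$
\delta=\frac{\varepsilon^2}{20},\qquad R=\frac{4(H+1)^2M}\delta,\qquad N=SMR,\qquad r=\frac{2N}{\varepsilon\delta}.
$$

{\it Step 1: repetition.} Form a list $a_1,\dots,a_N$ by writing the block $a_{11},\dots,a_{1M}$ exactly $R$ times, then the block $a_{21},\dots,a_{2M}$ exactly $R$ times, and so on. Take $c_i=Ra_i$ in (\ref{step}). Lemma \ref{lower}, applied to martingales which are constant during each stage, gives
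\begin{equation}\label{V0lower}
V_0(\theta)\ge r^2/(1+\varepsilon-\theta\underline\omega)^+,\qquad\theta>0.
\end{equation}

We claim that (\ref{hyp}) holds with $\omega=\overline\omega+\delta$. The reason is that a martingale hardly moves during most blocks. Write $\xi_i=(x_i,y_i)\in\R^{1+p}\times\R$. Let $i^*$ be the last index of the block containing $i$, and let $\Delta_i$ be the sum of $|\xi_j-\xi_{j-1}|$ over the indices $j$ in that block. By the Cauchy--Schwarz inequality and orthogonality of increments,
\begin{equation}\label{still}
\frac1N\sum_i\E\Delta_i^2\le\frac{M^2}N\sum_j\E|\xi_j-\xi_{j-1}|^2\le\frac MR\,\E|\xi_N|^2.
\end{equation}
On $E_i$ we have $|\langle\hat c_i,\xi_{i^*}\rangle|\le|\hat c_i|\Delta_i\le R(H+1)\Delta_i$, and hence $|\langle a_i,x_{i^*}\rangle|\le(H+1)\Delta_i+|y_{i^*}|/R$. Since $E_i$ is determined at time $i$, conditional Jensen gives
\begin{align*}
\E[(\xi_i^0)^2;E_i]&\le\E[(x_{i^*}^0)^2;E_i]\\
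&\le\E\big[(x_{i^*}^0)^2;\,|\langle a_i,x_{i^*}\rangle|\le|x_{i^*}^0|\big]+2(H+1)^2\E\Delta_i^2+2R^{-2}\E y_{i^*}^2.
\end{align*}
For each $k\le R$, the values of $x$ at the ends of the $k$th blocks of the $S$ stages form a martingale. So the average over $i$ of the first term on the right is at most $\overline\omega\,\E|\xi_N|^2$. By (\ref{still}) and the choice of $R$, each of the other two has average at most $\frac\delta2\E|\xi_N|^2$. This proves the claim. Lemma \ref{upper} now yields
\begin{equation}\label{V0upper}
V_0(\theta)+1\le\frac{r^2}{(1-\theta(\overline\omega+2\delta))^+}+\delta r^2,\qquad\theta\ge\varepsilon.
\end{equation}

{\it Step 2: constant coefficients.} Let $\Theta=2RH/\tau+2/\varepsilon$, so that $\Theta\ge\|b\|+2/\varepsilon$. For an integer $F$, set
$$
A_0=\diag\left(\begin{bmatrix}0&-k\\k&0\end{bmatrix}:0\le k\le F\right),\qquad v_0=(1,0,\dots,1,0)^\top,\qquad\psi(t)=e^{(1-t)A_0}v_0.
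$$
The entries of $\psi(t)$ are $\cos k(1-t)$ and $\sin k(1-t)$, for $0\le k\le F$.

Regard the kernels (\ref{step}) as functions of $1-t$, and extend them by zero to $[0,2\pi]$. They are step functions of polynomially bounded total variation. Their $k$th Fourier coefficients are thus at most a polynomial times $1/k$, and truncation at degree $F$ has $L^2$ error at most a polynomial times $F^{-1/2}$. The coefficients are elementary integrals. Take $F$ polynomially large and round them to a polynomially large common denominator. In polynomial time we obtain rational matrices $\mathsf B,\mathsf S$ and a rational vector $\mathsf g$ such that
$$
\tilde b=\mathsf B\psi,\qquad\tilde s=\mathsf S\psi,\qquad\tilde g=\langle\mathsf g,\psi\rangle
$$
are within $\delta/(4\Theta)$ of $b,s,g$ in $L^2(0,1)$. Define $\I$ in block form by
$$
A=\diag(A_0,A_0,A_0,0),\qquad C=\begin{bmatrix}\mathsf B&\mathsf S&0&e_0\end{bmatrix},
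$$
$$
B=\begin{bmatrix}v_0\\0\\0\\0\end{bmatrix},\quad
\sigma=\begin{bmatrix}0\\v_0\\0\\0\end{bmatrix},\quad
D=\begin{bmatrix}0\\0\\v_0\\0\end{bmatrix},\quad
G=\begin{bmatrix}0\\0\\\mathsf g\\0\end{bmatrix},\quad
x_0=\begin{bmatrix}0\\0\\0\\r\end{bmatrix},
$$
where the last block is scalar. Assumption \ref{A1} holds, and
$$
\langle G,X(1)\rangle=\int_0^1\tilde gu\,dt,\qquad CX(1)=re_0+\int_0^1\tilde bY\,dt+\int_0^1\tilde s\,dW.
$$
Hence $V$ is the value of the kernels $(\tilde b,\tilde s,\tilde g)$. For $u=0$, the vector $CX(1)$ is Gaussian, and its covariance has trace $\|\tilde s\|^2<2$. Therefore $J^{1/2}(0)<\infty$.

{\it Step 3: the estimates.} Let $\varepsilon\le\theta\le1/\varepsilon$ and $q=(1+\delta)^2\le1+3\delta$. Lemma \ref{stable}, used in both directions, gives
$$
q^{-1}V_0(\theta/q)-1\le V(\theta)\le q\,(V_0(q\theta)+1).
$$
Suppose that $x:=1-\theta\overline\omega-\varepsilon>0$. We have $q\theta(\overline\omega+2\delta)\le\theta\overline\omega+6\delta/\varepsilon=\theta\overline\omega+0.3\varepsilon$. By (\ref{V0upper}),
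$$
\frac{V(\theta)}{r^2}\le\frac{q(1+\delta)}{x+0.7\varepsilon}\le\frac{1+4\delta}{x+0.7\varepsilon}\le\frac1x.
$$
This is the left inequality of (\ref{sandwich}).

Next put $z=(q(1+\varepsilon)-\theta\underline\omega)^+\le2$. By (\ref{V0lower}), $V(\theta)\ge r^2/z-1$. If $z=0$, then $V(\theta)=\infty$. Otherwise $1\le2\delta r^2/z$, and
$$
\frac{r^2}{V(\theta)}\le\frac z{1-2\delta}\le z+8\delta\le1+\varepsilon+14\delta-\theta\underline\omega.
$$
Since $14\delta\le\varepsilon$, the right inequality follows.
\end{proof}

\subsection{Proof of Theorem \ref{thmPSPACE}}

Take a stochastic formula with $p$ variables and $m$ clauses. We attach to it a sequence of constraints $\langle\ell_j,\eta\rangle\in\mathcal A_j$ on $\eta\in\R^p$, one for each stage $j=1,\dots,S$, in the following order.
\begin{itemize}
\item[(a)] For $v=1,\dots,p$ in turn: first the constraint $\eta^v\in\{0\}$, present only if $y^v$ is random; then the constraint $\eta^v\in\{\pm1\}$, whose stage we call $j_v$.
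\item[(b)] For each clause: the sum of its three literals $\pm\eta^v$ belongs to $\{-1,1,3\}$.
\item[(c)] For $v=1,\dots,p$: the constraint $\eta^v\in\{\pm1\}$ again, at a stage called $j_v'$.
\end{itemize}
Note that $2p+m\le S\le3p+m$.

\begin{mylem}\label{round}
Let $(\eta_j,\mathcal G_j)_{j\le S}$ be a finite martingale in $\R^p$ with $\E\dist(\langle\ell_j,\eta_j\rangle,\mathcal A_j)\le\beta$ for all $j$. Then $\val\ge1-5S\beta$.
\end{mylem}

\begin{proof}
Let $y^v\in\{\pm1\}$ be the sign of $\eta_{j_v}^v$, with the sign of $0$ taken as $1$. Then $\E|y^v-\eta_{j_v}^v|\le\beta$. The variable $z=y^v\eta_{j_v'}^v$ has mean $\E|\eta_{j_v}^v|\ge1-\beta$, and $|1-z|\le1-z+2\dist(z,\{\pm1\})$. Hence $\E|y^v-\eta_{j_v'}^v|\le3\beta$. By conditional Jensen, $\E|y^v-\eta_j^v|\le3\beta$ at every stage $j$ of type (b).

At such a stage, therefore, $\E\dist(\langle\ell_j,y\rangle,\mathcal A_j)\le10\beta$. The distance equals $2$ when $y$ violates the clause. It follows that $\E\val_p(y)\ge1-5m\beta$.

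Evaluate each $\val_v$ at $(y^1,\dots,y^v)$. If $y^v$ is existential, then $\val_v\le\val_{v-1}$. If it is random, then $\val_v-\val_{v-1}$ equals $y^v$ times a function of $y^1,\dots,y^{v-1}$ bounded by $\frac12$. This function is $\mathcal G_{j_v-1}$-measurable, and
$$
\E\big|\E[y^v|\mathcal G_{j_v-1}]\big|\le\E|y^v-\eta_{j_v}^v|+\E|\eta_{j_v-1}^v|\le2\beta.
$$
In both cases $\E\val_v\le\E\val_{v-1}+\beta$. Summing over $v$ gives $\val\ge1-(5m+p)\beta$.
\end{proof}

Fix an integer $\Lambda\ge300$, and set
$$
\nu=\Lambda S^2,\qquad k=\nu^2,\qquad\gamma=\nu^{-3},\qquad\varepsilon=S\nu^{-4}\le\gamma/\Lambda.
$$
We define a test system with $M=3$. Stage $j$ consists of the vectors $k(-\alpha,k\ell_j)$ for $\alpha\in\mathcal A_j$, completed to three by copies of $2e_0$. If $x^0\ne0$, at most one vector $a$ of a given stage satisfies $|\langle a,x\rangle|\le|x^0|$, and this vector is not $2e_0$. Hence $\overline\omega\le\frac13$.

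\begin{mylem}\label{gap}
If $\val=1$, then $\underline\omega\ge\frac13$. If $\val\le\frac12$, then $\overline\omega\le\frac13(1-\gamma)$.
\end{mylem}

\begin{proof}
Suppose that $\val=1$. Generate $y$ by tossing fair coins for the random variables and playing the existential ones optimally. Then $y$ always satisfies the formula. Let $\eta_j$ be the conditional expectation of $y$ given the variables $y^v$ with $j_v\le j$. This martingale satisfies every constraint at its stage. So $\xi_j=(1,\eta_j/k)$ is orthogonal to one vector of stage $j$, and $|\xi_S|^2=1+p/k^2\le1+\varepsilon$. Thus $\underline\omega\ge\frac13$.

Now suppose that $\overline\omega>\frac13(1-\gamma)$. Then some finite martingale with $\E|\xi_S|^2=1$ satisfies $\frac1S\sum_j\E[(\xi_j^0)^2;\Omega_j]>1-\gamma$, where
$$
\Omega_j:=\big\{|k\langle\ell_j,\xi_j'\rangle-\alpha\xi_j^0|\le|\xi_j^0|/k\ \text{ for some }\alpha\in\mathcal A_j\big\}.
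$$
Each term of the average is at most $\E(\xi_S^0)^2\le1$. So each exceeds $1-S\gamma$, and $\E(\xi_S^0)^2>1-\gamma$. It follows that, for all $j$,
$$
\E(\xi_1^0)^2\ge\tfrac12,\qquad\E(\xi_j^0-\xi_1^0)^2\le S\gamma,\qquad\E[(\xi_j^0)^2;\Omega_j^c]\le S\gamma,\qquad\E|\xi_j'|^2\le\gamma.
$$
Let $\tilde\Pb$ have density $(\xi_1^0)^2/\E(\xi_1^0)^2$. Since $\xi_1^0$ is known at the first stage, $\eta_j=k\xi_j'/\xi_1^0$ and $\rho_j=\xi_j^0/\xi_1^0$ are $\tilde\Pb$-martingales. The preceding bounds and the inequality $1\le2\rho_j^2+2(\rho_j-1)^2$ give
$$
\tilde\E|\eta_j|^2\le2\nu,\qquad\tilde\E(\rho_j-1)^2\le2S\gamma,\qquad\tilde\Pb(\Omega_j^c)\le8S\gamma.
$$
The distance from $\langle\ell_j,\eta_j\rangle$ to $\mathcal A_j$ is at most $|\rho_j|/k+3|\rho_j-1|$ on $\Omega_j$, and at most $3|\eta_j|+1$ everywhere. By the Cauchy--Schwarz inequality,
$$
\tilde\E\dist(\langle\ell_j,\eta_j\rangle,\mathcal A_j)\le\frac2k+3\sqrt{2S\gamma}+\sqrt{8S\gamma}\,\big(3\sqrt{2\nu}+1\big)\le\frac{22\sqrt S}\nu.
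$$
Lemma \ref{round} then gives $\val\ge1-110/\Lambda>\frac12$.
\end{proof}

Apply Proposition \ref{sim} to this test system and this $\varepsilon$. For fixed $\Lambda$, it produces an instance in time polynomial in the length of the formula. By Lemma \ref{gap}, for $\varepsilon\le\theta\le1/\varepsilon$,
\begin{equation}\label{dichotomy}
\begin{aligned}
\val=1\quad&\Longrightarrow\quad r^2/V(\theta)\le(1-\theta/3+2\varepsilon)^+,\\
\val\le\tfrac12\quad&\Longrightarrow\quad r^2/V(\theta)\ge1-\theta/3+\theta\gamma/3-\varepsilon.
\end{aligned}
\end{equation}
In the first case $V(3+\gamma/2)=\infty$, and in the second $V(3+2\gamma)<\infty$. So finiteness at $\theta=3+\gamma$ distinguishes the two cases, and $|\theta-\theta^*|\ge\gamma/2\ge\varepsilon\ge1/|\I|$. Part (i) follows from Lemma \ref{known}(i), since PSPACE is closed under complement.

For part (ii), fix $\theta\in(0,\frac12]$ and require also $\Lambda\ge30/\theta$. Then $\theta\gamma/3\ge10\varepsilon$. The two bounds in (\ref{dichotomy}) are known rational numbers whose ratio is at least $1+7\varepsilon>(1+1/|\I|)^2$. An approximation within a factor $1+1/|\I|$ therefore distinguishes the two cases. Finally, $J^\theta(0)\le J^{1/2}(0)<\infty$, while $\overline\omega\le\frac13$ and (\ref{sandwich}) give $V(2)<\infty$. Theorem \ref{thmPSPACE} is proved.

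\subsection{Proof of Theorem \ref{thmNP}}

Here one stage suffices. We amplify a gap by taking linear combinations of equations, as in Amaldi and Kann \cite{AK95} and Arora et al. \cite{ABSS97}. Expanders keep the size polynomial, as in Alon et al. \cite{AFWZ95}. We give the details because we need polynomially bounded coefficients and a bound for approximate solutions.

Take a graph with $p\ge2$ vertices and $m\ge1$ edges, and write its maximum cut as $2m\mu$. Then $\mu\in[\frac14,\frac12]$. We build lists $\mathcal L_0,\mathcal L_1,\dots$ of affine functions on $\R^p$ with integer coefficients. Let $\underline\mu_j$ be the largest fraction of the $f\in\mathcal L_j$ that vanish at one point of $\{\pm1\}^p$. Let $\overline\mu_j$ be the largest fraction that satisfy $|f|\le1$ at one point of $\R^p$.

The list $\mathcal L_0$ contains the two functions $p(\eta^v-\eta^w\pm2)$ for each edge $vw$. A maximum cut shows that $\underline\mu_0\ge\mu$. At any point of $\R^p$, at most one function of each edge has modulus at most $1$. The edges for which this occurs contain no odd cycle. Indeed, the differences along such a cycle would sum to zero and also lie within $1$ of an odd multiple of $2$. These edges therefore lie in a cut, and $\overline\mu_0\le\mu$.

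Given $\mathcal L_{j-1}$, place on it the graph of Lemma \ref{known}(iii) with $K=K_j:=200\cdot5^{2^j}$. The list $\mathcal L_j$ consists of
$$
2K(f+z\tilde f),\qquad(f,\tilde f)\text{ a directed edge},\quad z=0,1,\dots,K-1.
$$
If $f$ and $\tilde f$ vanish at a point, so do all $K$ of these functions. If two of the $K$ functions have modulus at most $1$ at a point, then $|\tilde f|\le1/K$ and $|f|\le1$ there. Hence
$$
\underline\mu_j\ge\underline\mu_{j-1}^2-1/K_j,\qquad\overline\mu_j\le\overline\mu_{j-1}^2+2/K_j.
$$
Since $0.99\mu\ge\frac15$, induction gives
\begin{equation}\label{amplified}
\underline\mu_j\ge0.99^{2^j-1}\mu^{2^j},\qquad\overline\mu_j\le1.01^{2^j-1}\mu^{2^j}.
\end{equation}

Given $\varepsilon$, put $k=p/\varepsilon$. Turn $\mathcal L_j$ into a test system with $S=1$ by replacing each function $f(\eta)=f_0+\langle f',\eta\rangle$ with the vector $a=(f_0,kf')$. For $x^0\ne0$ we have $\langle a,x\rangle=x^0f(kx'/x^0)$, so $\overline\omega\le\overline\mu_j$. The constant martingales $(1,\eta/k)$ with $\eta\in\{\pm1\}^p$ show that $\underline\omega\ge\underline\mu_j$.

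For part (i), choose $j$ so that $\nu:=2^j\in[\log_2p,2\log_2p)$, and take $\varepsilon=5^{-\nu}/2$. The $i$th step multiplies the length of the list and the size of the coefficients by $K_i^{O(1)}$. Also $\prod_{i\le j}K_i\le200^j5^{2\nu}=p^{O(1)}$. Thus Proposition \ref{sim} produces, in polynomial time, an instance with $|\I|\le p^{c_0}\le2^{c_0\nu}$ for an absolute constant $c_0$. By (\ref{sandwich}) and (\ref{amplified}),
$$
\tfrac12(1.01\mu)^{-\nu}\le\theta^*\le2(0.99\mu)^{-\nu};
$$
note that both endpoints lie in $[\varepsilon,1/\varepsilon]$. If $\hat\theta$ approximates $\theta^*$ within a factor $|\I|^c$, then $\hat\theta^{-1/\nu}$ approximates $\mu$ within a factor $2^{c_0c+1/\nu}/0.99$. For small $c$ and large $p$, this is below $1.02$. As $1.02^2<1.05$, Lemma \ref{known}(ii) proves (i).

For part (ii), take $j=0$ and $\varepsilon=1/2000$. Then (\ref{sandwich}) gives
$$
\big|r^2/V(\tfrac12)-(1-\mu/2)\big|\le2\varepsilon.
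$$
If $c\le1/2000$, an approximation of $V(\frac12)$ within a factor $1+c$ determines $\mu$ with error at most $2c+4\varepsilon\le0.003$. Since $\mu\ge\frac14$, this is again within a factor $1.02$. Theorem \ref{thmNP} is proved.

\section{A one-dimensional example}

We now show that the formula in Theorem 5.1 of \cite{LS23} can fail even for a scalar state. In (\ref{LSstate})--(\ref{LScost}), take $T=3$, $0<\theta<1$ and
$$
\sigma=\mathbf 1_{[0,1)},\qquad B_1=\mathbf 1_{[1,2)},\qquad D_2=\mathbf 1_{[2,3]},\qquad S_1=R_{44}=1.
$$
Let all other data be zero. The state equation is uniquely solvable for each admissible control. The five differential equations in that theorem have the unique global solutions
$$
\beta_1=\beta_2=\alpha_2=0,\qquad\alpha_1(t)=\frac1{1-\theta(1-t)^+},\qquad\alpha_3(t)=\frac1{2\theta}\ln\alpha_1(t).
$$
Its hypotheses are thus satisfied. The feedback it prescribes is $\bar u=0$, which gives $X(3)=W(1)$ and $J(\bar u)=(1-\theta)^{-1/2}$.

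Consider instead $u=-\frac12W(1)\mathbf 1_{[2,3]}$. Then $Y(t)=-\frac12W(1)$ on $[1,2]$, so $X(3)=\frac12W(1)$ and
$$
J(u)=\E e^{\theta W^2(1)/4}=(1-\theta/2)^{-1/2}<J(\bar u).
$$

\begin{Remark}
The completion of squares in \cite{LS23} uses the relation $Y=\beta_1X+\beta_2$ for every competing control, although it was derived only for the proposed feedback. In the example, a late control changes the earlier forecast $Y$ and thereby acts on $X$. The controls built in Lemma \ref{upper} work in the same way.
\end{Remark}

\section{Concluding remarks}

Adding one scalar forecast to a time-invariant LEQ problem makes it PSPACE-hard, although the problem stays convex, unconstrained and fully observed. Unless $\mathrm P=\mathrm{PSPACE}$, no corrected multidimensional version of \cite[Theorem 5.1]{LS23} can give the value to inverse-polynomial accuracy in polynomial time, even far below breakdown. Unless $\mathrm P=\mathrm{NP}$, every lower bound for $\theta^*$ that is computable in polynomial time is too small by a factor $|\I|^c$ on some instances.

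These results need $\theta>0$ and a growing forward dimension. They do not rule out efficient methods in a fixed dimension, and they do not concern the maximum principle of \cite{LS23}. We have not proved a matching PSPACE upper bound. It also remains open whether approximating $\theta^*$ within a constant factor is PSPACE-hard.

\end{document}
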